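# The limits of rounding for treatment comparisons represented by graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ independent trials are divided among $v$ treatments in order to estimate the pairwise comparisons given by the edges of a connected graph. Rounding the optimal treatment proportions gives an exact design with $E$-efficiency at least $1-v/N$. We show that this classical guarantee is asymptotically the best possible. Unless P = NP, for every $\delta>0$ and every sufficiently large fixed integer $N/v$, no polynomial-time algorithm guarantees efficiency $1-(1-\delta)v/N$, even relative to the best exact design. Under the same assumption, the number of trials needed for a prescribed $E$-value can be approximated within the factor 2, but within no smaller constant factor. For bipartite graphs with $s$ edges and $N^2>s(v-1)$, we give a rounding method with efficiency at least $1-s(v-1)/N^2$; relative to the approximate optimum, this is sharp for stars. Finally, finding an optimal exact design is NP-hard for every Kiefer criterion $\Phi_p$, $p\in[-\infty,0]$, other than $D$- and $A$-optimality. This holds even for cyclic systems, where the uniform proportions are optimal for all these criteria.

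## 1 Introduction

Suppose that an experimenter has $v$ treatments and a list of the pairs of treatments that are to be compared. Without nuisance effects, designing the experiment means choosing the number of replications of each treatment.

Rosa (2016) represented the list by a graph and the treatment proportions by inverse vertex weights. For connected graphs, the $D$-optimal proportions are uniform and the $A$-optimal ones are proportional to the square roots of the degrees. For bipartite graphs, he showed that the degrees themselves give $E$-optimal proportions. For cyclic systems, he showed that the uniform proportions are optimal for every orthogonally invariant information function.

To run the experiment, the proportions must be turned into integers with a given sum $N$. The efficient rounding of Pukelsheim and Rieder (1992) does so with efficiency at least $1-v/N$. It ignores both the criterion and the graph, and its guarantee holds against the approximate optimum, which exact designs may be unable to reach. One might therefore expect that an algorithm that uses the graph, and competes only with exact designs, can guarantee more. In this paper, we determine how far the results on proportions carry over to exact designs.

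Exact design problems in general regression models are known to be NP-hard; see Welch (1982), Çivril and Magdon-Ismail (2009) and Černý and Hladík (2012). Nikolov et al. (2018) proved constant-factor hardness for saturated $A$-optimal designs. Bansal and Xu (2026) proved strong inapproximability of $A$- and $E$-optimal designs under partition constraints. For $E$-optimality with many trials, Allen-Zhu et al. (2021) gave a general rounding method. Nikolov et al. (2018) showed that its order is optimal relative to the convex relaxation, which does not restrict other algorithms. In these lower bounds, the difficulty lies in selecting the design points. In our model there is nothing to select, because each of the $v$ treatments must be used. We know of no earlier hardness result for this model, and of none for $E$-optimality that matches the guarantee of efficient rounding.

Our main result, Theorem 1, is such a matching bound. Unless P = NP, no polynomial-time algorithm can replace the loss $v/N$ by $(1-\delta)v/N$ for all connected graphs, once the fixed integer $N/v$ is large in terms of $\delta$. The same construction shows that 2 is the exact approximation threshold for the required number of trials. The proof shows that choosing which treatments may be left with a single trial encodes the search for a solvable subsystem of a system of linear equations.

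We then turn to Rosa's two special classes. For connected bipartite graphs with $s$ edges, rounding along a spanning tree loses at most $s(v-1)/N^2$, which improves on $v/N$ when $N\ge s$ (Theorem 2). For cyclic systems, optimal exact designs are NP-hard to find for every Kiefer criterion with $p\le0$ except $D$- and $A$-optimality (Theorem 3). For $E$-optimality, this remains true for systems that are both cyclic and bipartite.

### 1.1 Notation

We write $1$, $I$ and $J$ for the all-ones vector, the identity matrix and the all-ones matrix, with the dimension as a subscript when needed. The indicator vector of a set $S$ is $1_S$, and $[m]=\{1,\dots,m\}$. The symbol $\preceq$ denotes the Loewner order, and $\|\cdot\|$ is the Euclidean or the spectral norm. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. For an index set $T$, the corresponding subvector of $x$ and principal submatrix of $A$ are $x_T$ and $A_T$. A matrix is *stochastic* if it is entrywise nonnegative and its rows sum to one.

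### 1.2 The Model

Treatment $i$ is used in $n_i$ trials, with responses
$$Y_{it}=\tau_i+\varepsilon_{it},\qquad t=1,\dots,n_i,\quad i=1,\dots,v,$$
where the errors are i.i.d. with zero mean and finite variance. We estimate $s$ pairwise comparisons $\tau_i-\tau_j$, written as $Q^T\tau$. No pair is compared twice.

A *design of size $N$* is a vector $n$ of positive integers with sum $N$. An *approximate design* is a positive vector $w$ with sum one. The variance matrix of the least squares estimator is proportional to $V(n)=Q^T\operatorname{diag}(n)^{-1}Q$. For any positive vector $n$, let
$$
\Psi_p(n)=\begin{cases}\prod_j\lambda_j(V(n)),&p=0,\\ \sum_j\lambda_j(V(n))^{-p},&-\infty<p<0,\\ \lambda_1(V(n)),&p=-\infty,\end{cases}
$$
where only positive eigenvalues are included. A design is *$\Phi_p$-optimal* if it minimizes $\Psi_p$ among the designs of its size. The values $p=0,-1,-\infty$ give $D$-, $A$- and $E$-optimality. Adding trials never increases $\Psi_p$.

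We abbreviate $\Psi_{-\infty}$ to $\Lambda$. Let $\Lambda^*$ be its minimum over approximate designs, and $\Lambda_N$ its minimum over designs of size $N$. By homogeneity, $\Lambda_N\ge\Lambda^*/N$. The *$E$-efficiency* of a design $n$ of size $N$ is $\Lambda_N/\Lambda(n)$. For $\lambda>0$, let $N^*(\lambda)$ be the least size of a design with $\Lambda(n)\le\lambda$.

Polynomial time means time polynomial in $v$ and $N$, or in $v$ and the encoding length of a rational $\lambda$.

## 2 Graph representation

### 2.1 Graph theory

Let $G$ be the graph whose vertices are the treatments and whose edges are the compared pairs. We assume throughout that $G$ is connected. Its degrees are $d_i$ and its Laplacian is $L=QQ^T$. As observed by Rosa (2016, Theorem 1), the matrix $V(n)$ has the same positive eigenvalues as
$$\mathcal L_n=\operatorname{diag}(n)^{-1/2}L\operatorname{diag}(n)^{-1/2}.$$
In particular,
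$$\Lambda(n)\le\lambda\quad\Longleftrightarrow\quad L\preceq\lambda\operatorname{diag}(n).\tag{1}$$
For rational $\lambda$, this condition can be checked in polynomial time.

### 2.2 Representation of stochastic matrices

Comparison graphs are simple and unweighted, but they can imitate any symmetric stochastic matrix. The building blocks below are the familiar polarity graphs over a finite field.

**Lemma 1.** *Let $W$ be a rational symmetric stochastic $m\times m$ matrix and let $0<\theta<1$. Put $\omega=\lceil4m/\theta\rceil$, let $\ell\ge\max(\omega,4/\theta^2)$ be a prime, and put $g=\ell^2$ and $d=\omega\ell$. In time polynomial in $\ell$ and the size of $W$, one can construct a simple graph on $mg$ vertices whose Laplacian $L_0$ satisfies*
$$\big\|L_0/d-(I-W\otimes J_g/g)\big\|\le\theta .$$

*Proof.* For $t\in\mathbb F_\ell$, let $B_t$ be the symmetric zero-one matrix indexed by $\mathbb F_\ell^2$ that has a one at $((x,y),(x',y'))$ exactly when $y+y'-xx'=t$. Its row sums are $\ell$. Counting common neighbours gives $B_t^2=J_g-I_\ell\otimes J_\ell+\ell I_g$, and hence $\|B_t-J_g/\ell\|\le\sqrt\ell$.

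Let $C$ have entries $c_{ij}=\lfloor\omega W_{ij}\rfloor$, and let $A$ have the blocks $B_1+\dots+B_{c_{ij}}$. Then $A$ is a symmetric zero-one matrix. Its off-diagonal entries define a simple graph with Laplacian $L_0=\operatorname{diag}(A1)-A$, since the diagonal of $A$ cancels.

The blocks of $A-C\otimes J_g/\ell$ have norms at most $c_{ij}\sqrt\ell$. Therefore this matrix has norm at most $\sqrt\ell\,\|C\|\le\omega\sqrt\ell$. Moreover, $\|C/\omega-W\|\le m/\omega$ and $\|\operatorname{diag}(A1)/d-I\|\le m/\omega$. The total error is at most $\ell^{-1/2}+2m/\omega\le\theta$. ∎

### 2.3 Representation of linear equations

An instance of *Label Cover* is a bipartite graph with a map $\pi_f:[R]\to[R]$ on each edge $f=(x,y)$. A labelling of the vertices by elements of $[R]$ satisfies $f$ if $\pi_f$ sends the label of $x$ to the label of $y$. We use the following theorem of Arora et al. (1998) and Raz (1998).

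> For every $\rho>0$ there is an $R$ for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where no labelling satisfies more than a fraction $\rho$ of them.

Here $R\ge1/\rho$, because a random labelling satisfies each edge with probability $1/R$.

A *normalized system* is a system of equations $Uz=b$ with rational data, where $U$ is a stochastic $m\times k$ matrix without zero columns and $b\in[0,1]^m$. The next lemma is a version of known results on linear equations; see Arora et al. (1997), Feldman et al. (2009), and, for equations with a tolerance, Guruswami and Raghavendra (2009). We include a proof along their lines because we need the normalization and a constant tolerance.

**Lemma 2.** *For every $\epsilon\in(0,1/2)$ there is a rational $\gamma\in(0,1)$ for which it is NP-hard to distinguish the following two kinds of normalized systems.*

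- **(Y)** *Some $z\in[0,1]^k$ satisfies at least $(1-\epsilon)m$ equations.*
- **(N)** *For every $z\in\mathbb R^k$, at most $\epsilon m$ indices $i$ satisfy $|(Uz-b)_i|\le\gamma$.*

*Proof.* Choose an integer $K$ with $e^{-\epsilon K/2}+1/K\le\epsilon$. Take a Label Cover instance with $\rho=1/(5K)$, so that $R\ge5K$. Introduce a variable $z_{x,a}$ for each vertex $x$ and label $a$. For an edge $f=(x,y)$ and a label $a$, the *group* $(f,a)$ consists of the $R+2$ equations
$$z_{x,a}=0,\qquad \sum_c z_{y,c}=1,\qquad \sum_{a'\in\pi_f^{-1}(c)}z_{x,a'}+\sum_{c'\ne c}z_{y,c'}=1\quad(c\in[R]).$$
Say that $z$ *violates* the group if one of these equations has absolute error greater than $\eta=1/(4R^2)$.

We claim that, for a negative instance, every real $z$ violates at least a fraction $K/R$ of the groups. Suppose not. Then at least half of the edges have fewer than $2K$ violated groups. For such an edge $(x,y)$, the set $A_x=\{a:|z_{x,a}|>\eta\}$ has fewer than $2K$ elements. Some group of the edge is not violated, so the last $R+1$ equations hold within $\eta$. Give each $y$ a label $c$ that maximizes $z_{y,c}$. Then
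$$\sum_{a'\in\pi_f^{-1}(c)}z_{x,a'}\ge z_{y,c}-2\eta\ge\frac{1-\eta}R-2\eta>R\eta,$$
so $A_x$ meets $\pi_f^{-1}(c)$. Label each $x$ by a random element of $A_x$, or arbitrarily if $A_x$ is empty. The expected fraction of satisfied edges is at least $1/(4K)>\rho$, a contradiction.

Put $T=\lfloor\epsilon R\rfloor\ge\epsilon R/2$. For every sequence of $T$ groups, and every choice of multipliers from $[K]$ for its $T(R+2)$ equations, form the corresponding linear combination $u^Tz=\beta$. Here $u\ge0$, and both $1^Tu$ and $\beta$ lie in $[0,h]$, where $h=2RKT(R+2)$. Add a common new variable $z_0$ with coefficient $h-1^Tu$, and divide the equation by $h$. After unused variables are deleted, these equations form a normalized system of polynomial size.

For a positive instance, take the indicator vector of a satisfying labelling, and $z_0=0$. Only a fraction $1/R$ of the groups contain a false equation. Hence at most a fraction $T/R\le\epsilon$ of the new equations are false, which is (Y).

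For a negative instance, fix any $z$ and $z_0$. The error of a new equation is
$$z_0+\big(u^T(z-z_01)-\beta\big)/h.$$
By the claim, a random sequence contains no group violated by $z-z_01$ with probability at most $(1-K/R)^T\le e^{-\epsilon K/2}$. If it contains one, fix all multipliers except that of an equation with absolute error greater than $\eta$. At most one of the $K$ values of this multiplier gives a new absolute error of at most $\gamma=\eta/(2h)$. The choice of $K$ now gives (N). ∎

We next turn solvability into a spectral property. For a normalized system, let $\beta$ be the mean of the entries of $b$, let $\bar b=b-\beta1$, and put
$$W_0=U\operatorname{diag}(U^T1)^{-1}U^T,\qquad W=\frac12W_0+\frac1{2m}J-\frac1{4m}\bar b\bar b^T.\tag{2}$$

**Lemma 3.** *The matrix $W$ is symmetric and stochastic, and its entries are at least $1/(4m)$.*

*(a) Under* (Y), *there is an $n\in\{1,2\}^m$ with $\sum_in_i\le(1+\epsilon)m$ and $I-W\preceq\operatorname{diag}(n)$.*

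*(b) Under* (N), *every set of at least $2\epsilon m$ indices contains the support of a vector $y\ne0$ with $y^T(I-W)y\ge(1+\epsilon\gamma^2/4)\|y\|^2$.*

*Proof.* The first statement follows from $W_01=1$, $1^T\bar b=0$ and $|\bar b_i|\le1$.

(a) Let $S$ be the set of equations satisfied by $z$. Write $\bar b=U\bar z+e$, where $\bar z=z-\beta1$ and $e=b-Uz$. Both vectors have entries in $[-1,1]$, and $e$ vanishes on $S$. The entries of $U^T1$ sum to $m$. Thus the Cauchy–Schwarz inequality gives, for every $y$,
$$(y^TU\bar z)^2\le m\,y^TW_0y,\qquad (y^Te)^2\le m\sum_{i\notin S}y_i^2.$$
Hence
$$\frac{(y^T\bar b)^2}{4m}\le\frac12y^TW_0y+\frac12\sum_{i\notin S}y_i^2,$$
and so $-y^TWy\le\sum_{i\notin S}y_i^2$. Take $n_i=1$ on $S$ and $n_i=2$ elsewhere.

(b) Let $y$ be the least squares residual $b-Uz$ of the equations in the given set, extended by zeros. Then $U^Ty=0$, and therefore $1^Ty=(U1)^Ty=0$. Also $\bar b^Ty=b^Ty=\|y\|^2$. It follows that $y^TWy=-\|y\|^4/(4m)$. By (N), at least $\epsilon m$ entries of $y$ exceed $\gamma$ in absolute value, so $\|y\|^2\ge\epsilon\gamma^2m$. ∎

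## 3 Optimality

### 3.1 $D$-optimality

By the matrix-tree formula in Rosa (2016, Section 3.2), $\Psi_0(n)$ equals $N/\prod_in_i$ times the number of spanning trees of $G$. A design is therefore $D$-optimal exactly when its replications differ by at most one.

### 3.2 $A$-optimality

The function $\Psi_{-1}(n)=\sum_id_i/n_i$ is separable and convex, so the classical greedy allocation minimizes it in polynomial time. One starts from $n=1_v$ and gives each further trial to a treatment with the largest value of $d_i/(n_i(n_i+1))$.

### 3.3 $E$-optimality

We first record what ordinary rounding achieves; part (i) is the bound of Pukelsheim and Rieder (1992).

**Proposition 1.** *In polynomial time one can find*

*(i) for given $N\ge v$, a design of size $N$ with $E$-efficiency at least $1-v/N$;*

*(ii) for given rational $\lambda>0$, a design with $\Lambda(n)\le\lambda$ and size at most $N^*(\lambda)+v\le2N^*(\lambda)$.*

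*Proof.* By (1), $\Lambda^*=\min\{1^Ty:\operatorname{diag}(y)\succeq L\}$. Up to a factor 4, this is the dual of the max-cut relaxation of Goemans and Williamson (1995). A feasible rational $y$ of any prescribed accuracy can be found in polynomial time.

For (i), take $1^Ty\le(1+1/N)\Lambda^*$ and $n_i=\lceil(N-v+1)y_i/1^Ty\rceil$. These numbers sum to at most $N$, and the remaining trials may be assigned arbitrarily. The efficiency is at least $(N-v+1)/(N+1)\ge1-v/N$.

For (ii), take $1^Ty\le\Lambda^*+\lambda$ and $n_i=\lceil y_i/\lambda\rceil$. The size is less than $\Lambda^*/\lambda+1+v\le N^*(\lambda)+1+v$. ∎

Both constants in Proposition 1 are optimal.

**Theorem 1.** *Assume that* P ≠ NP, *and let $0<\delta<1$.*

*(i) There is an $r_0$ such that, for every fixed integer $r\ge r_0$, no polynomial-time algorithm finds for every connected graph a design of size $N=rv$ with $E$-efficiency at least*
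$$1-(1-\delta)\frac vN.$$

*(ii) No polynomial-time algorithm approximates $N^*(\lambda)$ within the factor $2-\delta$ for all connected graphs and rational $\lambda>0$.*

*Proof.* Fix a positive rational $\epsilon\le\delta/6$ and take $\gamma$ from Lemma 2. Put $\theta=\epsilon\gamma^2/24$ and fix an integer $r\ge r_0:=1/\theta$.

Given a normalized system, apply Lemma 1 to the matrix (2), with $\ell$ the least prime exceeding $2r^3\omega/\epsilon^2$. This gives, in polynomial time, a graph $G_0$ on $v_0=m\ell^2$ vertices.

Repeating every equation $g$ times preserves (Y) and (N), and replaces the matrix (2) by $\tilde W=W\otimes J_g/g$. Thus Lemma 3 applies to $\tilde W$, with $v_0$ in place of $m$, and
$$\|L_0/d-(I-\tilde W)\|\le\theta.$$
The matrix $\tilde W-J/(4v_0)$ is nonnegative with row sums $3/4$. Hence $y^TL_0y\ge d(1/4-\theta)\|y\|^2$ for $y\perp1$, and $G_0$ is connected.

Put $\lambda=d(1+2\theta)$. Since $\theta d\ge2$ and $\epsilon\gamma^2/4=6\theta$, Lemma 3 yields the following.

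- **(Y′)** Under (Y), some design $n^0$ on $G_0$ of size at most $(1+\epsilon)v_0$ satisfies $L_0+2I\preceq\lambda\operatorname{diag}(n^0)$.
- **(N′)** Under (N), every design on $G_0$ of size at most $(2-2\epsilon)v_0$ has $\Lambda(n)\ge d(1+5\theta)$.

For (N′), note that such a design has at least $2\epsilon v_0$ treatments with a single trial, and apply Lemma 3(b) to this set.

For the graph $G_0$ we therefore have $N^*(\lambda)\le(1+\epsilon)v_0$ under (Y), and $N^*(\lambda)>(2-2\epsilon)v_0$ under (N). The ratio of these bounds exceeds $2-\delta$, which proves (ii).

For (i), we add a few treatments that absorb most of the trials. Let
$$t=\Big\lfloor\sqrt{(r-1-2\epsilon)v_0\lambda}\Big\rfloor.$$
Since $t^2\le2rv_0\omega\ell$, the choice of $\ell$ gives $rt\le\epsilon v_0$. Obtain $G$ by joining $G_0$ to a complete graph $K_t$ by one edge. Then $v=v_0+t$, and $N=rv$ lies between $rv_0$ and $(r+\epsilon)v_0$. Moreover,
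$$L_0\oplus0\ \preceq\ L\ \preceq\ (L_0+2I)\oplus(t+2)I_t.$$

Under (Y), use $n^0$ on $G_0$ and $\lceil(t+2)/\lambda\rceil$ trials at each vertex of $K_t$. This design has $\Lambda(n)\le\lambda$, and its size is at most
$$(1+\epsilon)v_0+t^2/\lambda+2t\le rv_0\le N.$$
Hence $\Lambda_N\le\lambda$.

Under (N), let $n$ be any design of size $N$. If it assigns at most $(2-2\epsilon)v_0$ trials to $G_0$, then (N′) gives
$$\frac\lambda{\Lambda(n)}\le\frac{1+2\theta}{1+5\theta}\le1-\theta\le1-\frac1r.$$
Otherwise it assigns at most $(r-2+3\epsilon)v_0$ trials to $K_t$. The diagonal of (1) gives $\Lambda(n)n_i\ge t-1$ on $K_t$. Summing over $K_t$, we obtain
$$\Lambda(n)(r-2+3\epsilon)v_0\ge t(t-1)\ge(t+1)^2-4t\ge(r-1-3\epsilon)v_0\lambda,$$
and so
$$\frac{\lambda}{\Lambda(n)}\le1-\frac{1-6\epsilon}{r-1-3\epsilon}.$$
In both cases $\Lambda(n)>\lambda/\kappa$, where $\kappa=1-(1-\delta)/r$.

An algorithm with efficiency at least $\kappa$ therefore returns a design with $\Lambda(n)\le\lambda/\kappa$ under (Y), and cannot do so under (N). By (1), it would distinguish the two cases in polynomial time. ∎

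Theorem 1 concerns the worst case, and we have not tried to make $r_0$ small. Special graphs can admit better guarantees. For bipartite graphs, Rosa (2016, Theorem 3) proved that $\Lambda^*=4s$, attained at $w_i=d_i/(2s)$. This design divides the trials equally among the edges, and then equally between the two ends of each edge. We obtain integers by unbalancing only the edges of a spanning tree. Pukelsheim and Rieder (1992) obtained asymptotic losses of order $N^{-2}$ for smooth criteria, whereas the following bound is explicit and uniform in the graph.

**Theorem 2.** *Let $G$ be connected and bipartite, and let $N^2>s(v-1)$. In polynomial time one can find a design $n$ of size $N$ with*
$$\frac{\Lambda^*/N}{\Lambda(n)}\ \ge\ 1-\frac{s(v-1)}{N^2}.\tag{3}$$
*In particular, its $E$-efficiency satisfies the same bound. If $G$ is a star and $N=(2k+1)s$ for an integer $k\ge1$, then no design satisfies (3) strictly.*

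*Proof.* Put
$$\mu=\frac{N-s(v-1)/N}{2s}>0,\qquad \sigma=2\mu+\frac sN.$$
Since $s\ge v-1$, we have $\sigma\ge N/s$. Therefore $\sigma(\sigma-2\mu)\ge1$, and in particular $\sigma>1$.

Fix a rooted spanning tree. Each edge outside the tree gives a share $\mu$ to both of its ends. Each tree edge gives $\sigma/2+x$ to the child and $\sigma/2-x$ to the parent, for some $|x|\le1/2$. Proceeding from the leaves to the root, choose $x$ so that the shares of the child sum to an integer. All shares are positive, and their total is $2\mu s+(v-1)s/N=N$. Hence the sum at the root is an integer too. Let $n_i$ be the sum at vertex $i$.

The shares $a,a'$ of any edge $ij$ satisfy $1/a+1/a'\le2/\mu$. For a tree edge, this follows from $1/a+1/a'\le4\sigma/(\sigma^2-1)$. By the Cauchy–Schwarz inequality,
$$(y_i-y_j)^2\le\frac2\mu\,(ay_i^2+a'y_j^2).$$
Summing over the edges gives $L\preceq(2/\mu)\operatorname{diag}(n)$. Since $\Lambda^*=4s$, this is (3).

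For the star with centre $0$, let $n$ be any design and put $\lambda=\Lambda(n)$. Condition (1) forces $\lambda n_j>1$ at each leaf $j$. Its Schur complement gives $n_0\ge\sum_ja_j$, where $1/n_j+1/a_j=\lambda$. Thus $n_j+a_j\le2k+1$ for some leaf, and
$$\lambda\ge\frac1{n_j}+\frac1{2k+1-n_j}\ge\frac1k+\frac1{k+1}=\frac{4s}N\Big(1-\frac{s^2}{N^2}\Big)^{-1}.\qquad∎$$

**Example 1.** Let $G$ be an even cycle and $N=(k+\frac12)v$. Efficient rounding of the uniform proportions gives $k$ trials to an arbitrary half of the treatments and $k+1$ to the others. If the two values alternate, then $\Lambda=2/k+2/(k+1)$. If the value $k$ occupies an arc, the test vector with alternating signs on that arc gives $\Lambda\ge(4-4/v)/k$. For $k=10$ and large $v$, the second design has $E$-efficiency below $0.955$, whereas Theorem 2 guarantees more than $0.99$.

## 4 Symmetric systems of contrasts

A graph on $\mathbb Z_v$ is *circulant* if $i\mapsto i+1$ is an automorphism. These are the graphs of the cyclic systems of pairwise comparisons, for which the uniform proportions are optimal for every $\Phi_p$ (Rosa 2016, Theorem 5). This solves the exact problem when $v$ divides $N$. We show that it is hard to place the remaining trials otherwise.

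The first lemma strengthens Rosa's averaging argument from the arithmetic to the geometric mean.

**Lemma 4.** *Let $G$ be circulant and $p\in[-\infty,0)$. If $\bar n$ is the geometric mean of $n$, then $\Psi_p(n)\ge\Psi_p(\bar n1)$. Consequently, if $r$ is a positive integer and $n$ is a $\Phi_p$-optimal design of size $N\ge rv$, then $n_i\ne r$ for at most $C_r(N-rv)$ indices, where $C_r$ depends only on $r$.*

*Proof.* Write $n_i=e^{-u_i}$, and let $Q^{(j)}$ be the $j$-th compound matrix of $Q$, for $j\le v-1$. Then
$$\prod_{l\le j}\lambda_l(V(n))=\max_{\|x\|=1}\sum_{|S|=j}(Q^{(j)}x)_S^2\,\exp\Big(\sum_{i\in S}u_i\Big).$$
This is a log-convex function of $u$, and it is invariant under cyclic shifts. It therefore does not increase when $n$ is replaced by $\bar n1$. Weak majorization of the logarithms of the eigenvalues gives the first statement.

An optimal design has $\Psi_p(n)\le\Psi_p(r1)$, so $\bar n\ge r$. Hence
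$$\sum_i\Big(\frac{n_i}r-1-\log\frac{n_i}r\Big)\le\frac{N-rv}r.$$
All terms are nonnegative, and those with $n_i\ne r$ are bounded below by a positive function of $r$. ∎

Deciding whether a bipartite graph contains $K_{k,k}$, with $k$ part of the input, is NP-complete (Garey and Johnson 1979, problem GT24). We transfer this problem to circulant graphs. The use of labels without short additive relations follows the treatment of cliques by Codenotti et al. (1998).

**Lemma 5.** *Let $H$ be a bipartite graph with maximum degree $\Delta\ge1$, and let $k\ge5$. For every power of two $v$ exceeding a fixed polynomial in the size of $H$, one can construct, in time polynomial in $v$, a connected circulant graph $B$ on $\mathbb Z_v$ such that:*

*(a) $B$ has degree $d=2|E(H)|$, and each edge joins an even vertex to an odd one;*

*(b) two distinct vertices have at most $4\Delta$ common neighbours;*

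*(c) $B$ contains $K_{k,k}$ if and only if $H$ does.*

*Proof.* Choose positive integer labels $\ell_u$ for the vertices of $H$, even on one side and odd on the other. We require that $\ell(c):=\sum_uc_u\ell_u\ne0$ for every nonzero integer vector $c$ with $\|c\|_1\le8$. A greedy choice excludes at most $8(2|V(H)|+1)^7$ values at each step, so the labels have polynomial magnitude. For $v>8\max_u\ell_u$, the same property holds modulo $v$.

Call a difference $e_u-e_{u'}$ of distinct standard unit vectors a *root*, and an *edge root* if $uu'\in E(H)$. Join $i,j\in\mathbb Z_v$ when $i-j=\ell(\rho)$ for an edge root $\rho$. This gives (a). The graph is connected because any odd number generates $\mathbb Z_v$.

A common neighbour $j$ of $i\ne i'$ gives edge roots with $i-j=\ell(\rho)$ and $i'-j=\ell(\rho')$. By the choice of the labels, $\zeta=\rho-\rho'$ does not depend on $j$. If $\|\zeta\|_1=4$, there are at most four choices of $\rho$. Otherwise $\zeta$ is a root $e_u-e_{u'}$. Then $\rho$ has positive part $e_u$ or negative part $e_{u'}$, which leaves at most $2\Delta$ choices. This proves (b), and shows that $\zeta$ is a root whenever there are at least five common neighbours.

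The labels embed $H$ in $B$. Conversely, a copy of $K_{k,k}$ in $B$ gives edge roots $\rho_{ab}$ for $a,b\in[k]$. By the previous paragraph, $\rho_{ab}=x_a-y_b$ for distinct integer vectors $x_a$ and distinct integer vectors $y_b$, and $x_a-x_{a'}$ is a root for $a\ne a'$.

Any two of the roots $x_a-x_1$, $a\ge2$, thus share their positive part or their negative part. Hence all share the positive part, or all share the negative part. After a common translation, and possibly a change of sign, we may assume that $x_a=e_{u_a}$.

Now $\|e_{u_a}-y_b\|^2=2$ shows that $y_b$ has the same integer entry $t$ at every $u_a$, and that $2t+1=\|y_b\|^2\ge kt^2$. So $t=0$. Since the entries of $y_b$ sum to one, $y_b=e_{w_b}$ for some vertex $w_b$. The vertices $u_a$ and $w_b$ form a $K_{k,k}$ in $H$. ∎

Together with Sections 3.1 and 3.2, the next theorem determines the complexity of the exact problem for every $p\in[-\infty,0]$.

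**Theorem 3.** *Fix $p\in[-\infty,0]\setminus\{0,-1\}$ and an integer $r\ge1$. It is NP-hard to find a $\Phi_p$-optimal design for a given connected circulant graph and a given size $N$ with $rv<N<(r+1)v$. For $p\in[-\infty,-3)\cup(-1,0)$, this holds even if the graph is also bipartite.*

*Proof.* **Step 1: the instance.** Put $q=-p$. Given $H$ and $5\le k\le|V(H)|$, construct $B$ by Lemma 5, and write $B$ also for its adjacency matrix. Let $\chi_i=(-1)^i$ and $N=rv+2k$. The table defines the circulant graph $G$, a positive multiple $\hat L$ of its Laplacian, and a parameter $\epsilon$.

| Case | Range | $G$ | $\hat L$ | $\epsilon$ |
|---|---|---|---|---|
| 1 | $0<q<1$ | $B$ | $I-B/d$ | $1/d$ |
| 2 | $1<q\le3$ | complement of $B$ | $I+(B-J)/(v-d)$ | $1/v$ |
| 3 | $3<q\le\infty$ | even–odd pairs not joined in $B$ | $I+(2B-J+\chi\chi^T)/(v-2d)$ | $1/v$ |

Below, $O(\cdot)$ hides a factor bounded by a polynomial in the size of the original graph $H$. The polynomial depends only on $p$ and $r$. We can make $1/\epsilon$ exceed any prescribed polynomial of this kind, while keeping the construction polynomial. In Case 1 we do so by adding isolated edges to $H$, which changes neither $\Delta$ nor the answer. In the other cases we increase $v$. For small $\epsilon$, the graph $G$ is connected and the spectrum of $\hat L$ lies in $[0,2]$.

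Call a design *balanced* if $n=r1+1_S$ with $|S|=2k$. Let $e(S)$ be the number of edges of $B$ inside $S$. Then $e(S)\le k^2$, with equality exactly when $S$ induces $K_{k,k}$. It suffices to prove that **if $B$ contains $K_{k,k}$, then every optimal design is balanced and has $e(S)=k^2$.** Indeed, inspecting an optimal design then decides the instance.

From now on, $n$ is either optimal or balanced. Put
$$T=\{i:n_i\ne r\},\qquad \alpha_i=r/n_i,\qquad M=\operatorname{diag}(\alpha)^{1/2}\hat L\operatorname{diag}(\alpha)^{1/2}.$$
By Lemma 4, $|T|=O(1)$, and hence $n_i=O(1)$. The matrix $M$ is a fixed multiple of $\mathcal L_n$, and its spectrum lies in $[0,2r]$.

**Step 2: a determinant formula.** For $z$ outside the spectrum of $\hat L$, let $R(z)=\hat L(zI-\hat L)^{-1}$. With $Z=\operatorname{diag}(1-\alpha)_T$, we have
$$\frac{\det(zI-M)}{\det(zI-\hat L)}=\det\big(I+R(z)_TZ\big).\tag{4}$$
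As $\hat L$ is circulant, the diagonal entries of $R(z)$ have a common value $h(z)$. We claim that, uniformly on $\Omega=(-\infty,0)\cup\{z\in\mathbb C:|z|\ge4r\}$,
$$h(z)=\frac1{z-1}+O(\epsilon),\qquad R_{ij}(z)=\epsilon X_{ij}(z)+O(\epsilon^2)\quad(i\ne j),\tag{5}$$
where in the three cases, respectively,
$$X=-\frac{zB}{(z-1)^2},\qquad X=\frac{zB}{(z-1)^2}-\frac J{z-1},\qquad X=\frac{2zB}{(z-1)^2}-\frac{J+\chi\chi^T}{z-1}+\frac{2\chi\chi^T}{z-2}.$$

In Case 1, put $P=B/d$ and expand
$$R(z)=-I+z\sum_{l\ge0}\frac{(-P)^l}{(z-1)^{l+1}}.$$
The diagonal entries of $P^2$ equal $\epsilon$, and the others are at most $4\Delta\epsilon^2$ by Lemma 5(b). Since $P$ is stochastic with entries at most $\epsilon$, all entries of $P^l$ for $l\ge3$ are at most $(4\Delta+1)\epsilon^2$. Finally, $|z|\sum_{l\ge1}|z-1|^{-l}\le2$ on $\Omega$. This gives (5).

For the other cases, write $R(z)=\varphi(\hat L)$, where $\varphi(x)=x/(z-x)$. In Case 2, $\hat L$ annihilates $1$ and equals $I+B/(v-d)$ on $1^\perp$. In Case 3, it has eigenvalues $0$ and $2$ on $1$ and $\chi$, and equals $I+2B/(v-2d)$ on their orthogonal complement. Both vectors are eigenvectors of $B$, and $\|B\|=d=O(1)$. Expanding $\varphi$ at $x=1$ gives (5). In Case 3 it gives, more precisely,
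$$R(z)=\frac{2\epsilon\chi\chi^T}{z-2}+R^\circ(z),\qquad R^\circ(z)=\frac I{z-1}+\epsilon\Big(\frac{2zB}{(z-1)^2}-\frac{J+\chi\chi^T}{z-1}\Big)+O(\epsilon^2),\tag{6}$$
where the error is entrywise and uniform for $|z-1|\ge1/2$.

**Step 3: expansion for finite $q$.** Let $\Gamma$ be the positively oriented boundary of the disc $|z|<4r$ slit along the negative real axis. Integration by parts and Cauchy's formula give
$$x^q=-\frac q{2\pi\mathrm i}\int_\Gamma z^{q-1}\log(1-x/z)\,dz,\qquad 0\le x\le2r.$$
Let $D(z)$ be the continuous logarithm of (4) on $\Omega$ that vanishes at infinity. Summing over the eigenvalues, we obtain
$$\operatorname{tr}M^q-\operatorname{tr}\hat L^q=-\frac q{2\pi\mathrm i}\int_\Gamma z^{q-1}D(z)\,dz.\tag{7}$$
Since $q>0$, the function $z^{q-1}$ is integrable on $\Gamma$. Uniform error bounds for $D$ therefore carry over to (7).

By (5), $1+(1-\alpha_i)h=(z-\alpha_i)/(z-1)+O(\epsilon)$. On $\Omega$, this number has positive real part and its inverse is $O(1)$. Factoring these diagonal entries out of (4) leaves the determinant of the identity plus a matrix with zero diagonal and entries $O(\epsilon)$. Expanding its logarithm gives
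$$D=\sum_{i\in T}\log\big(1+(1-\alpha_i)h\big)-\epsilon^2\sum_{\{i,j\}\subseteq T}g_ig_jX_{ij}^2+O(\epsilon^3),\qquad g_i=\frac{(1-\alpha_i)(z-1)}{z-\alpha_i},\tag{8}$$
where the second sum is over unordered pairs of distinct indices.

In particular, $\operatorname{tr}M^q-\operatorname{tr}\hat L^q=\sum_i\big((r/n_i)^q-1\big)+O(\epsilon)$. The function $(r/x)^q$ is strictly convex. At positive integers other than $r$ and $r+1$, it exceeds the line through its values at $r$ and $r+1$ by at least a positive constant. As $\sum_in_i$ is fixed, every optimal design is balanced when $\epsilon$ is small.

For a balanced design, $T=S$ and $\alpha_i=a:=r/(r+1)$ on $S$. The first sum in (8) then does not depend on $S$, and so
$$\operatorname{tr}M^q=\text{const}+q(1-a)^2\epsilon^2\sum_{\{i,j\}\subseteq S}\kappa_{ij}+O(\epsilon^3),\qquad \kappa_{ij}=\frac1{2\pi\mathrm i}\int_\Gamma z^{q-1}\frac{(z-1)^2}{(z-a)^2}X_{ij}^2\,dz.\tag{9}$$

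**Step 4: the signs.** Write $[x_0,\dots,x_l]f$ for the divided difference $\frac1{2\pi\mathrm i}\int_\Gamma f(z)\prod_j(z-x_j)^{-1}dz$. When the nodes are not all equal, it equals $f^{(l)}(\xi)/l!$ for some $\xi$ strictly between the extreme nodes. Let $\kappa_B$ be the value of $\kappa_{ij}$ on the edges of $B$.

*Case 1.* All other pairs have the value $\kappa_0=0$. Since $0<q<1$,
$$\kappa_B=[a,a,1,1]\,z^{q+1}<0.$$

*Case 2.* Here $X_{ij}$ equals $(z-1)^{-2}$ on the edges of $B$ and $-(z-1)^{-1}$ on the other pairs. If $\kappa_0$ is the value for those pairs, then
$$\kappa_B-\kappa_0=[a,a,1,1]\,z^q(2-z).$$
The third derivative of $z^q(2-z)$ is $q(q-1)z^{q-3}\big(2(q-2)-(q+1)z\big)$. It is negative for $z>1/2$ and $1<q\le3$. Since $a\ge1/2$, we get $\kappa_B<\kappa_0$.

*Case 3.* Here $\frac12(z-1)^2(z-2)X_{ij}$ equals $-1$ on the edges of $B$, equals $z-1$ on the pairs of equal parity, and equals $-(z-1)^2$ on the remaining pairs. Let $\kappa_0$ and $\kappa_1$ be the values for the last two types. Using $1-(z-1)^2=-z(z-2)$ and $q>3$, we obtain
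$$\kappa_B-\kappa_0=-4\,[a,a,1,1,2]\,z^q<0,\qquad \kappa_0-\kappa_1=-4\,[a,a,2]\,z^q<0.$$

In all three cases, the sum in (9) is at least $\binom{2k}2\kappa_0-(\kappa_0-\kappa_B)e(S)$, with equality when $S$ induces $K_{k,k}$. The positive number $\kappa_0-\kappa_B$ depends only on $q$ and $r$. For small $\epsilon$, a set with $e(S)=k^2$ is therefore strictly better than every set with $e(S)<k^2$. This proves the theorem for finite $q$.

**Step 5: $E$-optimality.** We are in Case 3. Let $z=\lambda_1(M)$. The test vector $\chi$ in (1) gives $z\ge2rv/N=2-O(\epsilon)$.

The eigenvalue $2$ of $\hat L$ is simple, and its eigenvector $\chi$ has no zero entry. Hence $z<2$ for balanced designs, and therefore also for optimal ones. The diagonal of $M$ gives $\alpha_i<2$. Thus $n_i\ge(r+1)/2$ and $2-\alpha_i\ge2/(r+1)$.

For small $\epsilon$, it follows that $z$ is not an eigenvalue of $\hat L$, and that $I+R^\circ(z)_TZ=\operatorname{diag}(2-\alpha)_T+O(\epsilon)$ is invertible. Since (4) vanishes at $z$, formula (6) and the matrix determinant lemma give
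$$2-z=2\epsilon\,\chi_T^TZ\big(I+R^\circ(z)_TZ\big)^{-1}\chi_T.\tag{10}$$
To first order,
$$2-z=2\epsilon\sum_i\frac{n_i-r}{2n_i-r}+O(\epsilon^2).$$
The summand is strictly concave for $n_i>r/2$. As in Step 3, every optimal design is balanced.

For balanced designs, the last formula gives $z=z_0+O(\epsilon^2)$, where $z_0=2-4k\epsilon/(r+2)$ does not depend on $S$. By (6),
$$R^\circ(z)=\frac I{z_0-1}+\epsilon(4B-J-\chi\chi^T)+O(\epsilon^2).$$
Suppose that $S$ has $k_1$ even and $k_2$ odd elements. Then
$$\chi_S^T(4B-J-\chi\chi^T)_S\,\chi_S=-8e(S)-(k_1-k_2)^2-4k^2.$$
Substituting into (10), with $Z=I/(r+1)$, we obtain
$$z=\text{const}-\frac{2\epsilon^2}{(r+2)^2}\big(8e(S)+(k_1-k_2)^2\big)+O(\epsilon^3).$$
Now $(k_1-k_2)^2=4k^2-4k_1k_2\le4k^2-4e(S)$. The bracket therefore equals $8k^2$ if $S$ induces $K_{k,k}$, and is at most $8k^2-4$ otherwise. For small $\epsilon$, this completes the proof. ∎

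Unlike Theorem 1, Theorem 3 concerns exact optimality only: its proof gives no constant gap in efficiency.
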